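\documentclass[letterpaper,10pt,conference]{IEEEtran}
\usepackage{amsmath,amssymb,cite}
\allowdisplaybreaks

\newtheorem{thm}{\textbf{Theorem}}
\newtheorem{remark}{\textbf{Remark}}
\newtheorem{assumption}{Assumption}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\X}{{\mathcal X}}
\newcommand{\Y}{{\mathcal Y}}

\title{A Short Finite-Time Analysis of Projected Two-Time-Scale Stochastic Approximation}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give a short, self-contained proof of the mean-square error bound of Bai, Doan and Romberg for averaged linear two-time-scale stochastic approximation on subspaces. One geometric sum splits the error into mutually orthogonal terms, and one row operation gives both the stability of the recursion and the statistical constants. The bound is false as originally printed. We prove it after four corrections and show by example that none of them can be omitted. The six constants keep their original formulas in terms of the corrected matrices, and the coefficients of $1/T$ improve from $2L_x$ and $2L_y$ to $7L_x/4$ and $L_y$.
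\end{abstract}

\section{Introduction}

Two-time-scale stochastic approximation (TTSA) solves a pair of coupled equations from noisy samples, moving one unknown with a large step size and the other with a small one \cite{Borkar97,KT04}. Gradient temporal-difference (GTD) learning is a standard example \cite{Sutton09}.

In large problems the unknowns are often confined to low-dimensional subspaces. The error then has two sources: the subspaces may miss the solution, and the samples are noisy. Bai, Doan and Romberg \cite[Theorem~1]{BDR26} quantify both for Polyak--Ruppert (PR) averages with constant step sizes. Their proof tracks a moving equilibrium of the fast variable, telescopes the two recursions separately, substitutes one into the other, and controls the boundary terms by a moment bound taken from \cite{SY19}.

\noindent\textbf{Main Contributions.}
We give a proof that needs none of these steps. It rests on two observations.
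(i)~The averaged error is \textbf{an orthogonal sum}, with one deterministic or initial term and one term per noise sample. There are no cross terms and no moments of the iterates to estimate, and the same calculation handles both variables.
(ii)~\textbf{One row operation} accounts for the two time scales. Applied to an eigenvector, it proves stability with an explicit threshold on the step-size ratio. Applied to the noise, it gives the statistical constants.

The printed statement of \cite[Theorem~1]{BDR26} cannot be proved, because it is false. A Schur complement has the wrong sign, two resolvents belong to a different equation, the step-size condition allows divergence, and a term of order $1/T^2$ that appears in the proof is missing from the statement. We prove the theorem with these four points corrected, and Section~\ref{sec:examples} gives a counterexample for each. We assume no symmetry, definiteness or independence.

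\subsection{Related Work}

\noindent\textbf{Projected linear equations.}
Yu and Bertsekas \cite{YB10} bound the error of a projected fixed-point equation, and Mou, Pananjady and Wainwright \cite{MPW23} combine bounds of this kind with PR averaging on one time scale. The two-block bound is due to \cite{BDR26}, and we know of no other proof of it. Our treatment of the approximation error is the elimination argument of \cite{BDR26}, carried out with the corrected matrices. The simplification lies in the stochastic part. Singh, Borkar and Moulines \cite{SBM26} study the different problem of projection onto compact polyhedra.

\noindent\textbf{Averaging and two-time-scale stability.}
Writing the average as a weighted sum of the noise is the method of Polyak and Juditsky \cite{PJ92}. That TTSA with a fixed step-size ratio is a single linear recursion is noted in \cite{KT04}, and is used for GTD in \cite{LS17}, where the bounds have the form $C/T+C'/T^2$. Schur complements govern the limiting covariance of averaged TTSA \cite{MP06,Kong25}. Kwon et al.\ \cite{Kwon24} treat constant step sizes and Markovian noise by Lyapunov functions. These works do not give the constants considered here. Stability for a small step-size ratio is classical in singular perturbation theory \cite{KKO86}, where small-gain arguments go back at least to Sandell \cite{Sandell79}. We prove the discrete version that we need.

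\section{Projected Two-Time-Scale Stochastic Approximation}

The target is the solution $z^*=(x^*,y^*)\in\R^n\times\R^m$ of
\begin{align*}
g(x,y)&:=A_{ff}x+A_{fs}y-b_1=0,\\
h(x,y)&:=A_{sf}x+A_{ss}y-b_2=0.
\end{align*}
Let the columns of $U_\X\in\R^{n\times d}$ and $U_\Y\in\R^{m\times r}$ be orthonormal bases of subspaces $\X$ and $\Y$, with projections $\Pi_\X=U_\X U_\X^\top$ and $\Pi_\Y=U_\Y U_\Y^\top$. From a square-integrable $z_0\in\X\times\Y$, the iterates $z_t=(x_t,y_t)$ follow
\begin{equation}\label{eq:alg}
\begin{aligned}
x_{t+1}&=\Pi_\X\bigl[x_t+\alpha(g(x_t,y_t)+\varepsilon_t)\bigr],\\
y_{t+1}&=\Pi_\Y\bigl[y_t+\beta(h(x_t,y_t)+\psi_t)\bigr].
\end{aligned}
\end{equation}
(The second line is misprinted in \cite{BDR26}, with $x_t$ and $g$ in place of $y_t$ and $h$.)

Let $A$ be the block matrix of the system, put $U=\operatorname{diag}(U_\X,U_\Y)$, and write
\[
H:=U^\top AU=\begin{pmatrix}H_{ff}&H_{fs}\\ H_{sf}&H_{ss}\end{pmatrix}.
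\]
Norms are Euclidean or spectral, and $\rho$ is the spectral radius. Each block of $H$ has norm at most that of the corresponding block of $A$.

\noindent\textbf{Main focus.}
We bound the mean-square distance from $z^*$ of the PR averages
\[
\bar x_T=\frac1T\sum_{t=0}^{T-1}x_t,\qquad
\bar y_T=\frac1T\sum_{t=0}^{T-1}y_t .
\]
Their limit is the \emph{constrained solution} $z_p^*=(x_p^*,y_p^*)$, the point of $\X\times\Y$ with
\begin{equation}\label{eq:galerkin}
U^\top A(z_p^*-z^*)=0 .
\end{equation}

\subsection{Technical Assumptions}

The assumptions are numbered as in \cite{BDR26}. Remark~\ref{rem:corr} lists the differences.

\begin{assumption}\label{as:1}
Both $A_{ff}$ and $A_{ss}-A_{sf}A_{ff}^{-1}A_{fs}$ are Hurwitz, that is, their eigenvalues have negative real parts.
\end{assumption}

\begin{assumption}\label{as:2}
Both $H_{ff}$ and $S:=H_{ss}-H_{sf}H_{ff}^{-1}H_{fs}$ are Hurwitz.
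\end{assumption}

Assumption~\ref{as:1} serves only to define $z^*$. Assumption~\ref{as:2} gives $\det H=\det H_{ff}\det S\ne0$, so \eqref{eq:galerkin} has exactly one solution in $\X\times\Y$. Set
\begin{gather*}
m_x=\mu_x:=\sigma_{\min}(H_{ff}),\\
m_y:=\sigma_{\min}(S),\qquad \mu_y:=\sigma_{\min}(H_{ss}),\\
c_3:=-U_\X H_{ff}^{-1}U_\X^\top,\qquad
c_4:=-U_\Y H_{ss}^{-1}U_\Y^\top .
\end{gather*}

\begin{assumption}\label{as:3}
We have $\mu_y>0$, so that $c_4$ is defined, and the following inverses exist:
\begin{align*}
\kappa_{xy}&:=\|(I-c_3A_{fs}c_4A_{sf})^{-1}\|,\\
\kappa_{yx}&:=\|(I-c_4A_{sf}c_3A_{fs})^{-1}\|.
\end{align*}
\end{assumption}

\begin{assumption}\label{as:4}
Given $\mathcal F_t=\sigma(z_0,\dots,z_t)$, the vectors $\varepsilon_t$ and $\psi_t$ have mean zero, $\E[\|\varepsilon_t\|^2\mid\mathcal F_t]\le C_\varepsilon$, and $\E[\|\psi_t\|^2\mid\mathcal F_t]\le C_\psi$.
\end{assumption}

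\section{Main Result}

The distances from the solution to the subspaces are
\[
\epsilon_x:=\|\Pi_\X x^*-x^*\|,\qquad
\epsilon_y:=\|\Pi_\Y y^*-y^*\|,
\]
and the iteration matrix is
\[
M:=I+\operatorname{diag}(\alpha I_d,\beta I_r)\,H .
\]
The number $\eta$ below makes precise the condition $\beta/\alpha\ll1$ of \cite{BDR26}. Its value is given in \eqref{eq:eta}.

\begin{thm}\label{thm:main}
Under Assumptions~\ref{as:1}--\ref{as:4}, fix $\alpha_0>0$ with $\rho(I+\alpha_0H_{ff})<1$. There is $\eta>0$, depending only on $H$ and $\alpha_0$, with the following property. If $0<\alpha\le\alpha_0$ and $0<\beta/\alpha<\eta$, then $R:=\sum_{k\ge0}\|M^k\|$ is finite, and for every $T\ge1$,
\begin{align*}
\E\|\bar x_T-x^*\|^2
&\le 2B_{xx}\epsilon_x^2+2B_{xy}\epsilon_y^2+\frac{7L_x}{4T}+\frac K{T^2},\\
\E\|\bar y_T-y^*\|^2
&\le 2B_{yx}\epsilon_x^2+2B_{yy}\epsilon_y^2+\frac{L_y}{T}+\frac K{T^2}.
\end{align*}
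The statistical constants are
\begin{align*}
L_y&=\frac{2C_\psi}{m_y^2}+\frac{2\|A_{sf}\|^2}{m_y^2m_x^2}\,C_\varepsilon,\\
L_x&=\frac{2\|A_{fs}\|^2}{m_x^2m_y^2}\,C_\psi
+\Bigl(\frac{4\|A_{fs}\|^2\|A_{sf}\|^2}{m_y^2m_x^4}+\frac1{m_x^2}\Bigr)C_\varepsilon,
\end{align*}
the approximation constants are
\begin{align*}
B_{xx}&=2\kappa_{xy}^2\bigl(1+\|A_{ff}\|/\mu_x\bigr)^2,\\
B_{xy}&=2\kappa_{xy}^2\bigl(\|A_{fs}\|/\mu_x\bigr)^2\bigl(1+\|A_{ss}\|/\mu_y\bigr)^2,\\
B_{yy}&=2\kappa_{yx}^2\bigl(1+\|A_{ss}\|/\mu_y\bigr)^2,\\
B_{yx}&=2\kappa_{yx}^2\bigl(\|A_{sf}\|/\mu_y\bigr)^2\bigl(1+\|A_{ff}\|/\mu_x\bigr)^2,
\end{align*}
and $K=2R^2\bigl(\E\|z_0-z_p^*\|^2+3L_x+3L_y\bigr)$.

In particular, the last two terms of the bounds may be replaced by $2L_x/T$ and $2L_y/T$, as in \cite{BDR26}, once $TL_x\ge4K$ and $TL_y\ge K$, respectively.
\end{thm}

\begin{remark}\label{rem:corr}
Theorem~\ref{thm:main} corrects \cite[Theorem~1]{BDR26} in four places.

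(a)~\textbf{The sign.} Assumption~\ref{as:2} and $m_y$ are printed there with $H_{ss}+H_{sf}H_{ff}^{-1}H_{fs}$ instead of $S$.

(b)~\textbf{The resolvents.} The quantities $\mu_x,\mu_y,c_3,c_4$ are built there from $I-A_{ff}$ and $I-A_{ss}$. Ours are built from $-A_{ff}$ and $-A_{ss}$.

(c)~\textbf{The step size.} The printed condition $\alpha<1/\|A_{ff}\|$ does not make the fast iteration stable, so we require $\rho(I+\alpha_0H_{ff})<1$. This holds for all small $\alpha_0$. If $H_{ff}$ has real eigenvalues, it holds for $\alpha_0=1/\|A_{ff}\|$, which covers the whole printed range. We do not need the condition $\beta<1/\|A_{ss}\|$.

(d)~\textbf{The remainder.} The proof in \cite{BDR26} produces terms of order $1/T^2$ (see its equation~(15)), but the statement omits them. We keep such a term and give its constant.
\end{remark}

\begin{remark}
The printed resolvents are the right ones for the fixed-point problem $x=g(x,y)$, $y=h(x,y)$. That reading is also covered: apply Theorem~\ref{thm:main} to the diagonal blocks $A_{ff}-I$ and $A_{ss}-I$. Since $c_3$ vanishes on $\X^\perp$ and $c_4$ on $\Y^\perp$, the shifts do not change the vectors in \eqref{eq:delta} below. The four approximation constants then hold exactly as printed in \cite{BDR26}.
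\end{remark}

\section{Numerical Examples}\label{sec:examples}

The examples are computed exactly and are not used in the proof. Each of (a)--(d) refutes the bound when the corresponding correction is omitted, even if the other three are made. These four examples satisfy the printed assumptions and step-size conditions, with $\beta$ as small as desired. The symbol $\pm$ denotes a fair sign drawn independently at each time.

\subsection{Coupled Scalar Systems}

Take $\X=\Y=\R$ and i.i.d.\ noise, and let $(u,v)=A^{-1}(\varepsilon_0,\psi_0)$. Since $M^k\to0$, the orthogonal decomposition \eqref{eq:decomp} gives
\[
T\,\E|\bar x_T-x^*|^2\to\E u^2,\qquad
T\,\E|\bar y_T-y^*|^2\to\E v^2 .
\]

\noindent\textbf{(a) The sign.}
Let $A_{ff}=A_{ss}=-1$, $A_{fs}=1$, $A_{sf}=1/2$, $\varepsilon_t=0$ and $\psi_t=\pm1$. Then $\E v^2=4$. The printed sign gives $m_y=3/2$ and $2L_y=16/9<4$.

\noindent\textbf{The factor $7/4$ is sharp.}
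Let $A_{ff}=-1$, $A_{fs}=1$, $A_{sf}=1/4$, $A_{ss}=-5/4$ and $(\varepsilon_t,\psi_t)=\pm(4,2)$. Then $m_x=m_y=1$, $L_x=28$ and $\E u^2=49=7L_x/4$. Hence an argument that begins by doubling $\E\|\bar x_T-x_p^*\|^2$, as that of \cite{BDR26} does, cannot reach the coefficient $2L_x$.

\subsection{Decoupled Systems}

Take $n=2$, $\Y=\R$, $A_{ss}=-1$, $\psi_t=0$, and zero off-diagonal blocks. Then $\kappa_{xy}=1$, $B_{xy}=0$ and $L_x=C_\varepsilon/m_x^2$.

\noindent\textbf{(b) The resolvents.}
Let $\varepsilon_t=0$, $\X=\R\times\{0\}$, $x^*=(0,1)$ and
\[
A_{ff}=\frac1{10}\begin{pmatrix}-1&3\\0&-1\end{pmatrix}.
\]
Starting from $x_0=x_p^*=(-3,0)$, the squared error is $10$ for every $T$. The printed definition gives $\mu_x=11/10$. As $\|A_{ff}\|\le4/10$, it gives $2B_{xx}\epsilon_x^2\le4(15/11)^2<8$.

\noindent\textbf{(c) The step size.}
Identify $\X=\R^2$ with $\mathbb C$. Let $A_{ff}$ be multiplication by $-1+7i$, with $\varepsilon_t=0$ and $\alpha=1/10<1/\sqrt{50}$. Each step multiplies $x_t-x^*$ by $0.9+0.7i$, which has modulus $\sqrt{1.3}$. Thus $\bar x_T$ diverges whenever $x_0\ne x^*$.

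\noindent\textbf{(d) The remainder.}
Without noise or projection, the printed bound at $T=1$ asserts that $x_0=x^*$. It can fail even when $x_0=x^*$. On $\X=\mathbb C$, let $A_{ff}$ be multiplication by $\lambda-1$, where $\lambda=\theta e^{i\pi/3}$ and $0<\theta<1$. Then $|\lambda-1|<1$, so $\alpha=1$ is allowed. With $\varepsilon_t=\pm1$, \eqref{eq:decomp} gives
\[
\E|\bar x_5-x^*|^2=\frac{L_x}{25}\sum_{k=0}^4|\lambda^k-1|^2 .
\]
The sum tends to $0+1+3+4+3=11$ as $\theta\to1$, whereas the printed bound is $10L_x/25$.

\subsection{GTD and Singular Slow Blocks}

In the mean dynamics of GTD, $A_{ff}$ is symmetric negative definite, $A_{sf}=-A_{fs}^\top$ and $A_{ss}=0$. Then $S=H_{fs}^\top H_{ff}^{-1}H_{fs}$ is Hurwitz whenever $H_{fs}$ is injective, but $\mu_y=0$. This affects only the form of the approximation constants. By \eqref{eq:galerkin}, the matrix $I-UH^{-1}U^\top A$ fixes $z_p^*-z^*$. It also vanishes on $\X\times\Y$, so
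\[
z_p^*-z^*=(I-UH^{-1}U^\top A)(UU^\top z^*-z^*).
\]
Using this in place of Part~2 below proves Theorem~\ref{thm:main} without Assumption~\ref{as:3}, with each approximation constant replaced by $(1+\|H^{-1}\|\|A\|)^2$.

\section*{APPENDIX}
\section{Proof of Theorem~\ref{thm:main}}

The row operation is the following. If $H(u,v)=(p,q)$, then the first block row, and the second minus $H_{sf}H_{ff}^{-1}$ times the first, read
\begin{equation}\label{eq:row}
H_{ff}u=p-H_{fs}v,\qquad Sv=q-H_{sf}H_{ff}^{-1}p .
\end{equation}

\noindent\textbf{Step 0: Stability.}
As $S$ is Hurwitz, we can fix $\beta_0>0$ with $\rho(I+\beta_0S)<1$. With $\zeta,\nu$ ranging over complex numbers, put
\begin{align}
\gamma_f&=\sup_{|1+\alpha_0\zeta|\ge1}\|(\zeta I-H_{ff})^{-1}H_{fs}\|,\notag\\
\gamma_s&=\sup_{|1+\beta_0\nu|\ge1}\|\nu(\nu I-S)^{-1}H_{sf}H_{ff}^{-1}\|,\notag\\
\eta&=1/\max\{\alpha_0/\beta_0,\ \gamma_f\gamma_s\}.\label{eq:eta}
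\end{align}
Each supremum is finite, because it is taken over a closed set that avoids the relevant spectrum and the function is bounded at infinity. Note that $\beta<\eta\alpha\le\beta_0$.

Suppose that $M(u,v)=\lambda(u,v)$ with $|\lambda|\ge1$, and write $\lambda=1+\alpha\zeta=1+\beta\nu$. Since $\alpha\le\alpha_0$ and $\beta\le\beta_0$, convexity of the unit disc gives $|1+\alpha_0\zeta|\ge1$ and $|1+\beta_0\nu|\ge1$. Now $H(u,v)=(\zeta u,\nu v)$, so \eqref{eq:row} becomes
\[
(\zeta I-H_{ff})u=H_{fs}v,\quad
(\nu I-S)v=\tfrac\beta\alpha\,\nu H_{sf}H_{ff}^{-1}u .
\]
Thus $\|u\|\le\gamma_f\|v\|$ and $\|v\|\le(\beta/\alpha)\gamma_s\|u\|$. As $(\beta/\alpha)\gamma_f\gamma_s<1$, this forces $u=0$ and $v=0$. Hence $\rho(M)<1$, the powers of $M$ decay geometrically, and $1\le R<\infty$.

\smallskip
\noindent\textbf{Step 1: Orthogonal decomposition.}
Put
\[
w_t=U^\top(z_t-z_p^*),\quad
\xi_t=(u_t,v_t)=H^{-1}U^\top(\varepsilon_t,\psi_t).
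\]
Since $z_t-z_p^*=Uw_t$, equations \eqref{eq:alg} and \eqref{eq:galerkin} give
\[
w_{t+1}=Mw_t+(M-I)\xi_t .
\]
As $M-I$ is invertible, $\xi_t$ is $\mathcal F_{t+1}$-measurable. By Assumption~\ref{as:4} it is therefore a martingale difference. Its coefficient in $w_0+\dots+w_{T-1}$ is $\sum_{0\le j<k}M^j(M-I)=M^k-I$, where $k=T-1-t$. With $J=[\,U_\X\ \ 0\,]$, it follows that
\begin{align}
\bar x_T-x^*={}&\Bigl(x_p^*-x^*+\frac1T\sum_{k=0}^{T-1}JM^kw_0\Bigr)\notag\\
&+\frac1T\sum_{k=0}^{T-1}J(M^k-I)\,\xi_{T-1-k}.\label{eq:decomp}
\end{align}
The bracket is $\mathcal F_0$-measurable, so it and the $T$ noise terms are mutually orthogonal in $L^2$. The same holds for $\bar y_T-y^*$, with $y_p^*-y^*$ and $J=[\,0\ \ U_\Y\,]$.

\smallskip
\noindent\textbf{Part 1: Statistical error.}
Write $\|\cdot\|_{L^2}=(\E\|\cdot\|^2)^{1/2}$. Applying \eqref{eq:row} to $\xi_t$ gives
\begin{align*}
\|v_t\|_{L^2}&\le\frac{\sqrt{C_\psi}}{m_y}+\frac{\|A_{sf}\|\sqrt{C_\varepsilon}}{m_xm_y},\\
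\|u_t\|_{L^2}&\le\frac{\sqrt{C_\varepsilon}}{m_x}
+\frac{\|A_{fs}\|\sqrt{C_\psi}}{m_xm_y}
+\frac{\|A_{fs}\|\|A_{sf}\|\sqrt{C_\varepsilon}}{m_x^2m_y}.
\end{align*}
The first line yields $\E\|v_t\|^2\le L_y$. The three terms $a_1,a_2,a_3$ of the second satisfy $a_1^2+2a_2^2+4a_3^2=L_x$, so Cauchy--Schwarz yields
\[
\E\|u_t\|^2\le\bigl(1+\tfrac12+\tfrac14\bigr)L_x=\tfrac74L_x=:s^2 .
\]
Both $s$ and $\|\xi_t\|_{L^2}$ are at most $\sigma:=\sqrt{2L_x+2L_y}$. Since $\|J\|\le1$ and $\|J\xi_t\|=\|u_t\|$, we have $\|J(M^k-I)\xi_t\|_{L^2}\le s+\|M^k\|\sigma$. Moreover,
\[
\sum_{k=0}^{T-1}(s+\|M^k\|\sigma)^2\le Ts^2+(2R+R^2)\sigma^2\le Ts^2+3R^2\sigma^2 .
\]
The bracket in \eqref{eq:decomp} has mean square at most $2\|x_p^*-x^*\|^2+2R^2\,\E\|w_0\|^2/T^2$. Adding the mean squares of the orthogonal terms, we obtain
\begin{equation}\label{eq:stat}
\E\|\bar x_T-x^*\|^2\le2\|x_p^*-x^*\|^2+\frac{s^2}{T}+\frac K{T^2}.
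\end{equation}
The other choice of $J$ gives the same inequality for $y$, with $s^2=L_y$.

\smallskip
\noindent\textbf{Part 2: Approximation error.}
Let $e_x=x_p^*-x^*$ and $e_y=y_p^*-y^*$. The matrix $I+c_3A_{ff}$ vanishes on $\X$, and $I+c_4A_{ss}$ vanishes on $\Y$. They therefore send $e_x$ and $e_y$, respectively, to
\begin{equation}\label{eq:delta}
\begin{aligned}
\delta_x&:=(I+c_3A_{ff})(\Pi_\X x^*-x^*),\\
\delta_y&:=(I+c_4A_{ss})(\Pi_\Y y^*-y^*).
\end{aligned}
\end{equation}
By \eqref{eq:galerkin}, $c_3(A_{ff}e_x+A_{fs}e_y)=0$ and $c_4(A_{sf}e_x+A_{ss}e_y)=0$. These say that $e_x=\delta_x+c_3A_{fs}e_y$ and $e_y=\delta_y+c_4A_{sf}e_x$, whence
\[
(I-c_3A_{fs}c_4A_{sf})\,e_x=\delta_x+c_3A_{fs}\delta_y .
\]
Using $\|c_3\|=1/\mu_x$ and $\|c_4\|=1/\mu_y$, we get
\begin{align*}
\|e_x\|^2&\le2\kappa_{xy}^2\bigl(\|\delta_x\|^2+\|c_3A_{fs}\delta_y\|^2\bigr)\\
&\le B_{xx}\epsilon_x^2+B_{xy}\epsilon_y^2 .
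\end{align*}
Exchanging the two blocks gives $\|e_y\|^2\le B_{yx}\epsilon_x^2+B_{yy}\epsilon_y^2$.

\smallskip
\noindent\textbf{Conclusion.}
Inserting these two bounds into \eqref{eq:stat} and its counterpart for $y$ proves both inequalities. Finally, $K/T^2\le L_x/(4T)$ when $TL_x\ge4K$, and $K/T^2\le L_y/T$ when $TL_y\ge K$.
\hfill$\square$

\end{document}
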